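# Iterative Learning in Friedberg Numberings: The Role of the Finite Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

An iterative learner remembers only its latest hypothesis. If its hypothesis space is a Friedberg numbering, it cannot store data by choosing among several names for one language. Jain, Moelius & Zilles showed that such a learner exists for every class with a numbering that is both uniformly decidable and computably finitely thick.

We replace this sufficient condition by a much weaker one, which is also necessary whenever the finite members of the class can be enumerated by canonical indices. Such a class is iteratively identifiable in a Friedberg numbering if and only if it has an order independent iterative learner and some effective numbering contains all infinite computably enumerable sets but no finite member of the class. In particular, for classes of infinite languages, order independence alone is necessary and sufficient. Applications include bounded unions of pattern languages and polynomial ideals.

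We also characterize the identifiable classes of finite languages, and show that no criterion of the same form holds for all classes. Finally, we answer both parts of an open problem of Jain, Moelius & Zilles in the negative.

## 1. Introduction

In Gold's model of learning from positive data [Gol67], a learner reads a listing of an unknown language and must converge to a correct hypothesis. Wiehagen's *iterative* learners [Wie76] compute each hypothesis from the preceding one and the current datum. Such a learner can nevertheless record data by switching between equivalent hypotheses. This is impossible in a 1-1 hypothesis space, and in particular in a *Friedberg numbering*, which lists every computably enumerable (ce) set exactly once [Fri58].

Write **InjIt** and **FrIt** for iterative learnability in a 1-1 numbering and in a Friedberg numbering, respectively. Write **OrdIndIt** for iterative learnability in which the final hypothesis depends only on the language.

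Jain & Stephan [JS08] proved that every class learnable in Gold's model is learnable in some Friedberg numbering. They also observed that the iterative analogue fails: the class $\mathit{Fin}$ of finite sets is not in **FrIt**. Jain, Moelius & Zilles [JMZ13] proved that **InjIt** = **OrdIndIt**. Their first main result, which extends a theorem of Lange & Zeugmann [LZ96], places a class in **FrIt** if it has a numbering that is both uniformly decidable and computably finitely thick. We know of no stronger sufficient condition in the literature. Later work on iterative learning without redundant hypotheses [JKMS16, KMSV26] considers hypotheses drawn from the target class itself.

Finite thickness requires that each datum belong to only finitely many languages of the class, and this already fails for unions of two pattern languages. We therefore ask what actually separates **FrIt** from **OrdIndIt**.

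Call a family of finite sets *avoidable* if some effective numbering contains all infinite ce sets and no member of the family. We prove the following implications (Theorems 6 and 9), where d.c.e. means "a difference of two ce families".

$$
\begin{array}{c}
\mathcal L\in\mathbf{OrdIndIt}\text{, and }\mathcal L\cap \mathit{Fin}\text{ lies in an avoidable ce family}\\
\Downarrow\\
\mathcal L\in\mathbf{FrIt}\\
\Downarrow\\
\mathcal L\in\mathbf{OrdIndIt}\text{, and }\mathcal L\cap \mathit{Fin}\text{ lies in an avoidable d.c.e. family.}
\end{array}
$$

No thickness or decidability is assumed, and $\mathcal L$ need not have an effective numbering. We obtain exact characterizations of **FrIt** for classes with a ce finite part and for classes of finite languages (Theorem 11). When the finite part is decidable, the only obstruction beyond order independence is an embedded copy of $\mathit{Fin}$.

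Section 2 fixes notation and tools, and Section 3 proves these results. Section 4 derives the theorem of [JMZ13] and extends it to classes of infinite thickness. Section 5 shows that the effectivity assumptions are needed. Section 6 solves Problem 13 of [JMZ13].

## 2. Preliminaries

We follow [Rog67] for computability theory. $(W_e)$ is an acceptable numbering of the class $\mathcal{CE}$ of ce sets, and $(D_j)$ is the canonical numbering of $\mathit{Fin}$. A family of finite sets is *decidable*, *ce* or *d.c.e.* if its set of canonical indices is. We put $\max\emptyset=-1$, and $F^-=F-\{\max F\}$ for finite non-empty $F$. A numbering $(X_j)$ is *effective* if "$x\in X_j$" is ce, and *uniformly decidable* if this relation is decidable. A superscript $s$, as in $X_j^s$, denotes the finite part enumerated within $s$ steps.

A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs. $\mathrm{Seq}(L)$ is the set of finite sequences over $L\cup\{\#\}$, and $\mathrm{content}(\sigma)$ is the set of numbers in $\sigma$.

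An *iterative learner* $(M,p,(X_j))$ consists of a partial computable function $M$, an initial hypothesis $p$, and an effective numbering. We also call hypotheses *states*. The function $M^*$ takes the value $p$ on the empty sequence and satisfies $M^*(\sigma x)=M(M^*(\sigma),x)$, where divergence is inherited by extensions.

**Definition 1** ([Wie76, JS08, JMZ13]). The learner *identifies* $\mathcal L$ if, on each text for each $L\in\mathcal L$, $M^*$ converges to some $j$ with $X_j=L$. It then witnesses that $\mathcal L$ belongs to

- **OrdIndIt**, if this $j$ depends only on $L$, in which case we denote it by $j_L$;
- **InjIt**, if $(X_j)$ is 1-1;
- **FrIt**, if $(X_j)$ is a 1-1 numbering of $\mathcal{CE}$;
- **ClassInjIt**, if $(X_j)$ is a 1-1 numbering of $\mathcal L$.

Learners of the last three kinds are automatically order independent.

### 2.1. Avoidable Families

**Definition 2.** Let $\Phi\subseteq\mathit{Fin}$.

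(a) $\Phi$ is *avoidable* if some effective numbering contains every infinite ce set and no member of $\Phi$.

(b) $\Phi$ is *cofinal in* $W$ if, for each finite $E\subseteq W$, some $F\in\Phi$ satisfies $E\subseteq F\subseteq W$.

(c) For finite $E\subseteq W$, let $[E,W]=\{F\in\mathit{Fin}\mid E\subseteq F\subseteq W\}$. If $W$ is infinite and ce, this family is a *cube*.

Call a family *listable* if it equals $\{W_e\mid e\in P\}$ for some $\Sigma_2$ set $P$. Finite unions of listable families are listable. So is any family whose indices are computed from parameters satisfying a $\Sigma_2$ condition.

A listable family that contains $\mathbb N$ has an effective numbering. Indeed, write $P=\{e\mid\exists u\forall v\,R(e,u,v)\}$ with $R$ decidable. Let the set with index $\langle e,u\rangle$ copy $W_e$, and turn it into $\mathbb N$ if a counterexample $v$ appears. Hence, *to prove $\Phi$ avoidable, it suffices to give a listable family that contains all infinite ce sets and is disjoint from $\Phi$.*

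We often enumerate a set through prescribed finite stages. Let $\mathcal C\subseteq\mathit{Fin}$ be ce, let $W$ be ce, and let $Q$ be a $\Pi_2$ sentence $\forall n\exists m\,Q'(n,m)$. Put $F_{-1}=\emptyset$. In step $n\ge0$, search first for an $m$ with $Q'(n,m)$, and then for an $F_n\in\mathcal C$ with
$$F_{n-1}\cup W^n\subseteq F_n\subseteq W.$$
If step 0 ends, we say that $\mathrm{Ch}(\mathcal C,W,Q)$ is *defined*, and its value is the union of the $F_n$ that are found. Being defined is a $\Sigma_1$ condition, and the value is ce uniformly in the arguments. We omit $Q$ when it is a fixed true sentence.

**Lemma 3.**

(a) If $\mathrm{Ch}(\mathcal C,W,Q)$ is defined and finite, then it belongs to $\mathcal C$. If it is infinite, then it equals $W$, and $Q$ holds.

(b) If $Q$ holds and $\mathcal C$ is cofinal in $W$, then $\mathrm{Ch}(\mathcal C,W,Q)$ is defined and equals $W$.

*Proof.* A finite value is one of the $F_n$. An infinite value requires every step to end. If every step ends, then $Q$ holds and the value is $W$. Under the assumptions of (b), every step ends. □

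### 2.2. Resting States

Fix a learner. A datum $x$ *moves* a state $j$ if $M(j,x)\!\downarrow\ne j$. A state $j$ is a *resting state of* $S$ if $j=M^*(\sigma)$ for some $\sigma\in\mathrm{Seq}(S)$ and no element of $S\cup\{\#\}$ moves $j$. We say that $S$ is *settled on* $j$ if $M^*$ is defined throughout $\mathrm{Seq}(S)$ and $j$ is the one and only resting state of $S$.

The statement "$j$ is a resting state of $W_e$" is a conjunction of a $\Sigma_1$ and a $\Pi_1$ statement. Hence "$W_e$ has no resting state" and "$W_e$ is settled on $j$" are both $\Pi_2$.

The following is a version of the search for a least locking sequence [BB75, Ful90]. Fix a computable list $\sigma_0,\sigma_1,\dots$ of all finite sequences. Given a finite set $F$, inspect in order those $\sigma_i$ that lie in $\mathrm{Seq}(F)$. For each, compute $M^*(\sigma_i)$ and all $M^*(\sigma_ix)$ with $x\in F\cup\{\#\}$. The first time these values coincide, output their common value $o(F)$, the *owner* of $F$. The function $o$ is partial computable, and $o(F)$, when defined, is a resting state of $F$.

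**Lemma 4.**

(a) If the learner identifies $\mathcal L$ order independently, then each $L\in\mathcal L$ is settled on $j_L$.

(b) If $S$ is settled on $j$, then there is a finite $E\subseteq S$ such that $o(F)=j$ for all $F\in[E,S]$.

*Proof.* (a) Each member of $\mathrm{Seq}(L)$ extends to a text for $L$, so $M^*$ is defined on it. A text that repeats each element of $L\cup\{\#\}$ infinitely often shows that $j_L$ is a resting state. If $j=M^*(\sigma)$ is a resting state, with $\sigma\in\mathrm{Seq}(L)$, then $M^*$ converges to $j$ on every text for $L$ that extends $\sigma$. Thus $j=j_L$.

(b) Take the least $i$ with $\sigma_i\in\mathrm{Seq}(S)$ and $M^*(\sigma_i)=j$. For each $i'<i$ with $\sigma_{i'}\in\mathrm{Seq}(S)$, choose an element of $S\cup\{\#\}$ that moves $M^*(\sigma_{i'})$. Let $E$ consist of $\mathrm{content}(\sigma_i)$ and the numbers chosen. For $F\in[E,S]$, all computations in the search converge, and the search stops at $\sigma_i$. □

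## 3. Order Independent and Friedberg Iterative Learning

This section proves the two implications displayed in the introduction and derives the characterizations.

An effective numbering $(X_j)$ is *computably finitely thick* if there is a computable $f$ such that, for every $x$,
$$\{X_j\mid j\in D_{f(x)}\}=\{X_j\mid x\in X_j\}.\tag{1}$$

**Theorem 5** (Jain, Moelius & Zilles [JMZ13, Theorem 6]). A class with a numbering that is simultaneously uniformly decidable and computably finitely thick belongs to **FrIt**.

Our main result is the following. Its proof does not use Theorem 5, which we recover in Corollary 14.

**Theorem 6.** If $\mathcal L\in\mathbf{OrdIndIt}$ and $\mathcal L\cap\mathit{Fin}$ is contained in an avoidable ce family, then $\mathcal L\in\mathbf{FrIt}$.

Two lemmas precede the proof. Both concern a supply of sets into which unwanted indices can be diverted. A *reservoir* is either the family $\{\mathbb N-\{n\}\mid n\in\mathbb N\}$ of co-singletons, or a family $\mathcal G_m=\{\{0,\dots,n\}\mid n\ge m\}$. A reservoir has a 1-1 uniformly decidable numbering, and each finite set is contained in almost all of its members.

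The first lemma uses the diversion technique of Friedberg [Fri58] and Kummer [Kum90], together with the counter from the proof of [JMZ13, Theorem 15].

**Lemma 7.** Let $(Y_j)$ be an effective numbering that is 1-1 on a d.c.e. set $J$, and let $\mathcal Y=\{Y_j\mid j\in J\}$. Suppose that

(i) $(M,p,(Y_j))$ identifies $\mathcal L$, with all final hypotheses in $J$;

(ii) $\mathcal Y$ is disjoint from some reservoir $\mathcal G$;

(iii) $\mathcal{CE}-\mathcal Y$ is listable.

Then $\mathcal L\in\mathbf{FrIt}$.

*Proof.* The condition $W_e\notin\mathcal G\cup\{\mathbb N\}$ is $\Sigma_2$. For the co-singletons, it says that $W_e$ omits two numbers. For $\mathcal G_m$, it says that $W_e$ omits a number that is at most $m$ or lies below an element of $W_e$. Imposing this condition on the list from (iii), and restoring $\mathbb N$ if necessary, shows that $\mathcal A=\mathcal{CE}-(\mathcal Y\cup\mathcal G)$ is listable.

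Absorbing the existential quantifier into the index, write $\mathcal A=\{U_c\mid c\in P_1\}$, with $(U_c)$ effective and $P_1$ a $\Pi_1$ set. The set
$$P_2=\{c\in P_1\mid(\forall c'<c)[c'\notin P_1\ \vee\ U_{c'}\neq U_c]\}$$
is $\Sigma_2$ and contains exactly one index for each member of $\mathcal A$. Choose a decidable predicate $S$ such that $S(c,0)$ always holds, and such that $c\in P_2$ iff $S(c,s)$ holds for only finitely many $s$.

Write $J=J_0-J_1$ with $J_0,J_1$ ce. Let $T$ be the decidable set of all $\langle j,s\rangle$ such that $j$ enters $J_0$ exactly at stage $s$. Call the following indices *kept*:

- $3\langle j,s\rangle$, if $\langle j,s\rangle\in T$ and $j\notin J_1$;
- $3\langle c,s\rangle+1$, if $s$ is the greatest number with $S(c,s)$.

The indices that are not kept form a ce set.

Let $Z_{3\langle j,s\rangle}$ copy $Y_j$, and let $Z_{3\langle c,s\rangle+1}$ copy $U_c$. When such an index is found not to be kept, stop copying, and assign to it an unused member of $\mathcal G$ that contains everything copied so far. At most one index is treated in this way per stage. In addition, at stage $t$, assign the first unused member of $\mathcal G$ to the index $3t+2$. The kept indices then number $\mathcal Y\cup\mathcal A$ without repetition, and the other indices number $\mathcal G$ without repetition. So $(Z_k)$ is a Friedberg numbering.

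The new learner starts at $3\langle p,0\rangle$ and uses
$$
M'(3\langle j,s\rangle,x)=
\begin{cases}
3\langle M(j,x),0\rangle,&\text{if }M(j,x)\!\downarrow\ne j;\\
3\langle j,s\rangle,&\text{if }M(j,x)=j\text{ and }\langle j,s\rangle\in T;\\
3\langle j,s+1\rangle,&\text{if }M(j,x)=j\text{ and }\langle j,s\rangle\notin T.
\end{cases}
$$
On a text for $L\in\mathcal L$, the first component follows $M$ and converges to some $j\in J$ with $Y_j=L$. The second component then rises from 0 to the $s$ with $\langle j,s\rangle\in T$, and stays there. The resulting index is kept, so it names $L$. □ (**Lemma 7**)

**Lemma 8.** Suppose that a learner identifies $\mathcal L$ order independently. Then there is a reservoir none of whose finite members is in $\mathcal L$, and none of whose infinite members is settled on any state.

*Proof.* If no co-singleton is settled, take the co-singletons. Otherwise, let $\mathbb N-\{a\}$ be settled on $j$, and choose $\sigma\in\mathrm{Seq}(\mathbb N-\{a\})$ with $M^*(\sigma)=j$. Then $M(j,x)=j$ for every datum $x\neq a$.

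For $n\ge\max(\mathrm{content}(\sigma)\cup\{a\})$, let $\tau_n$ list $\{0,\dots,n\}-\{a\}$. Then $\sigma\tau_n a\#^\infty$ is a text for $\{0,\dots,n\}$, and the limiting behavior of $M^*$ on it does not depend on $n$. So at most one of these sets is in $\mathcal L$, and $\mathcal G_m$ works for large $m$. □ (**Lemma 8**)

In the proof of Theorem 6, we slow down each hypothesis so that it can stop only at a finite set that it owns. We then list all the remaining ce sets. Delayed enumerations of a related kind occur in [JS08] and in the proof of [JMZ13, Theorem 15]. The additional difficulty here is that the remaining enumerations must never stop at a finite set used by the learner.

*Proof of Theorem 6.* Let $(M,p,(X_j))$ identify $\mathcal L$ order independently. Let $\Phi\supseteq\mathcal L\cap\mathit{Fin}$ be ce and avoidable, as witnessed by the numbering $(V_i)$. Take $\mathcal G$ from Lemma 8. For each $j$, let
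$$\mathcal C_j=\bigl\{F\in\mathit{Fin}-\mathcal G\ \bigm|\ o(F)=j\ \wedge\ [F\in\Phi\ \vee\ (F\ne\emptyset\wedge o(F^-)=j)]\bigr\}.$$
These families are uniformly ce. Let $J$ be the ce set of all $j$ for which
$$Y_j=\mathrm{Ch}(\mathcal C_j,\ X_j,\ \text{“}X_j\text{ is settled on }j\text{”})$$
is defined. Put $Y_j=\emptyset$ for $j\notin J$, and let $\mathcal Y=\{Y_j\mid j\in J\}$. The numbering $(Y_j)$ is effective. By Lemma 3(a), each $j\in J$ satisfies
$$Y_j\in\mathcal C_j,\quad\text{or}\quad Y_j\text{ is infinite and settled on }j.\tag{2}$$
We verify the assumptions of Lemma 7.

**Claim 6.1.** If $L\in\mathcal L$ and $j=j_L$, then $j\in J$ and $Y_j=L$.

*Proof of Claim.* By Lemma 4(a), $X_j=L$ is settled on $j$. So it suffices to show that $\mathcal C_j$ is cofinal in $L$. Take $E$ from Lemma 4(b).

If $L$ is finite, then $o(L)=j$ and $L\in\Phi-\mathcal G$, so $L\in\mathcal C_j$.

If $L$ is infinite, let $E'\in[E,L]$, choose $y\in L$ with $y>\max E'+1$, and put $F=E'\cup\{y\}$. Both $F$ and $F^-=E'$ have owner $j$. Since $F$ is not an initial segment of $\mathbb N$, it is not in $\mathcal G$. So $F\in\mathcal C_j$. □

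**Claim 6.2.** $(Y_j)$ is 1-1 on $J$, and $\mathcal Y\cap\mathcal G=\emptyset$.

*Proof of Claim.* By (2), $Y_j$ determines $j\in J$: as its owner if $Y_j$ is finite, and as its only resting state otherwise. A finite $Y_j$ is outside $\mathcal G$ by the definition of $\mathcal C_j$. An infinite $Y_j$ is outside $\mathcal G$ because it is settled. □

Now consider the ce family
$$\mathcal R=\{F\in\mathit{Fin}\mid o(F)\!\downarrow\ \wedge\ Y_{o(F)}\not\subseteq F\}.$$

**Claim 6.3.**

(a) $\mathcal R\cap\mathcal Y=\emptyset$.

(b) $\mathcal R$ is cofinal in each infinite member of $\mathcal Y$.

(c) If $F\in\mathcal Y-\Phi$ is finite, then $F\neq\emptyset$ and $F^-\in\mathcal R$.

*Proof of Claim.* By (2), a finite $F\in\mathcal Y$ equals $Y_{o(F)}$. This gives (a). If $Y_j$ is infinite, then (2) and Lemma 4(b) give a finite $E\subseteq Y_j$ with $[E,Y_j]\subseteq\mathcal R$. This gives (b). For (c), let $F=Y_j\in\mathcal C_j-\Phi$. Then $F\ne\emptyset$, $o(F^-)=j$, and $Y_j\not\subseteq F^-$. □

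**Claim 6.4.** $\mathcal{CE}-\mathcal Y$ is listable.

*Proof of Claim.* We show that it is the union of the following four families.

1. The finite sets outside $\mathcal Y$.
2. The sets $V_i$ for which there are a finite $E\subseteq V_i$ and a $y\in V_i$ with $y>\max E$ and $[E,V_i]\cap\mathcal R=\emptyset$.
3. The defined sets $\mathrm{Ch}(\mathcal R,W_e,\text{“}W_e\text{ has no resting state”})$.
4. The defined sets $\mathrm{Ch}(\mathcal R,W_e)$, for those $e$ such that $W_e$ has a resting state $j$ with $Y_j\ne W_e$.

*Each family is listable.* A finite $F$ is in $\mathcal Y$ iff $o(F)\!\downarrow\in J$, $F\subseteq Y_{o(F)}$, and $F\notin\mathcal R$. This is a d.c.e. condition, so its negation is $\Sigma_2$. The conditions on the parameters in families 2–4 are also $\Sigma_2$.

*Each family is disjoint from $\mathcal Y$.* This is immediate for family 1.

Let $V_i$ be in family 2, with witnesses $E$ and $y$, and suppose that $V_i\in\mathcal Y$. By Claim 6.3(b), $V_i$ is finite. Since $V_i\notin\Phi$, Claim 6.3(c) gives $V_i^-\in\mathcal R$. But $y>\max E$ implies $E\subseteq V_i^-$, which contradicts the choice of $E$.

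The finite members of families 3 and 4 lie in $\mathcal R$, and hence outside $\mathcal Y$. An infinite member of family 3 has no resting state, so it is outside $\mathcal Y$ by (2). An infinite member of family 4 equals $W_e$. If it were also $Y_{j'}$ with $j'\in J$, then (2) would force $j'=j$, contrary to $Y_j\neq W_e$.

*The families cover $\mathcal{CE}-\mathcal Y$.* Finite sets are covered by family 1. Let $W\notin\mathcal Y$ be infinite and ce. If $\mathcal R$ is not cofinal in $W$, then $W$ is in family 2, because it is some $V_i$. Suppose that $\mathcal R$ is cofinal in $W$, so that Lemma 3(b) applies. If $W$ has no resting state, it is in family 3. If $W$ has a resting state $j$, then $Y_j\ne W$, since $Y_j$ is empty or belongs to $\mathcal Y$. So $W$ is in family 4. □

Lemma 7 now gives $\mathcal L\in\mathbf{FrIt}$. □ (**Theorem 6**)

The next theorem shows that avoidability is necessary for every class.

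**Theorem 9.** If $\mathcal L\in\mathbf{FrIt}$, then $\mathcal L\cap\mathit{Fin}$ is contained in an avoidable d.c.e. family.

*Proof.* Let $(M,p,(Z_k))$ witness $\mathcal L\in\mathbf{FrIt}$. Let $\Phi$ consist of the finite sets $F$ such that

- $o(F)\!\downarrow$ and $Z_{o(F)}=F$; and
- for each $\sigma\in\mathrm{Seq}(F)$ with $|\sigma|\le|F|$, the state $M^*(\sigma)$ is defined, and either equals $o(F)$ or is moved by an element of $F\cup\{\#\}$.

All of these requirements are $\Sigma_1$, except for $Z_{o(F)}\subseteq F$, whose failure is $\Sigma_1$. So $\Phi$ is d.c.e. By Lemma 4, it contains $\mathcal L\cap\mathit{Fin}$.

List every $Z_k$ for which $k$ is not a resting state of $Z_k$. None of these is in $\Phi$: if $Z_k=F\in\Phi$, then $k=o(F)$ by injectivity, and $o(F)$ is a resting state of $F$.

Next, consider the pairs $(k,\sigma)$ such that $k$ is a resting state of $Z_k$, $\sigma\in\mathrm{Seq}(Z_k)$, and $M^*(\sigma)=k$. For each, list $\mathrm{Ch}(\mathcal C,Z_k)$ if it is defined, where
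$$\mathcal C=\{F\in\mathit{Fin}\mid\mathrm{content}(\sigma)\subseteq F\subsetneq Z_k\ \wedge\ |F|\ge|\sigma|\}.$$
This family is ce. If $F\in\mathcal C\cap\Phi$, then no element of $F\cup\{\#\}$ moves $M^*(\sigma)=k$. So $k=o(F)$ and $Z_k=F$, a contradiction. Hence no listed set is in $\Phi$.

If $Z_k$ is infinite, then $\mathcal C$ is cofinal in $Z_k$. Thus every infinite ce set is listed. The conditions on $k$ and $\sigma$ are $\Sigma_2$, so $\Phi$ is avoidable. □ (**Theorem 9**)

For decidable families, avoidability has a simple description. Part (a) below adapts the classical proof that the infinite ce sets have no effective numbering, and extends the obstruction of [JS08] from $\mathit{Fin}$ to cubes.

**Proposition 10.**

(a) No cube is avoidable.

(b) A decidable family $\Phi\subseteq\mathit{Fin}$ that includes no cube is avoidable.

*Proof.* (a) Suppose that a numbering witnesses the avoidability of a cube $[E,W]$. Let $U_0,U_1,\dots$ effectively list those of its sets that include $E$. Put $S_0=E$. Given $S_n\in[E,W]$, we have $U_n\not\subseteq S_n$, since otherwise $U_n\in[E,W]$. Find some $y_n\in U_n-S_n$. Form $S_{n+1}$ by adding to $S_n$ a new element of $W$ larger than $y_0,\dots,y_n$. Then $\bigcup_nS_n$ is an infinite ce superset of $E$ that omits every $y_n$. So it differs from every $U_n$, a contradiction.

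(b) The ce family $\mathit{Fin}-\Phi$ is cofinal in every infinite ce set. List the defined sets $\mathrm{Ch}(\mathit{Fin}-\Phi,W_e)$. □

**Theorem 11.**

(a) Suppose that $\mathcal L\cap\mathit{Fin}$ is ce. Then $\mathcal L\in\mathbf{FrIt}$ iff $\mathcal L\in\mathbf{OrdIndIt}$ and $\mathcal L\cap\mathit{Fin}$ is avoidable.

(b) Suppose that $\mathcal L\cap\mathit{Fin}$ is decidable. Then $\mathcal L\in\mathbf{FrIt}$ iff $\mathcal L\in\mathbf{OrdIndIt}$ and $\mathcal L$ includes no cube. In particular, **FrIt**, **InjIt** and **OrdIndIt** agree on classes with only finitely many finite members.

(c) Suppose that $\mathcal L\subseteq\mathit{Fin}$. Then $\mathcal L\in\mathbf{FrIt}$ iff $\mathcal L$ is contained in an avoidable d.c.e. family.

*Proof.* Subfamilies of avoidable families are avoidable. So (a) follows from Theorems 6 and 9, and (b) follows from (a) and Proposition 10.

Necessity in (c) is Theorem 9. For sufficiency, let $\Phi\supseteq\mathcal L$ be avoidable and d.c.e. Apply Lemma 7 with $Y_j=D_j$, $J=\{j\mid D_j\in\Phi\}$, the co-singletons as reservoir, and the learner that conjectures the set of data seen so far. The family $\mathcal{CE}-\Phi$ is listable, since it is the union of $\mathit{Fin}-\Phi$ and the range of a numbering that witnesses avoidability. □

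## 4. Finite Elasticity and Computable Finite Thickness

This section gives structural conditions under which Theorem 6 applies.

A class $\mathcal K$ has *finite elasticity* [Wri89, MSW91] if there are no infinite sequences $x_0,x_1,\dots$ and $L_1,L_2,\ldots\in\mathcal K$ with $\{x_0,\dots,x_{n-1}\}\subseteq L_n$ and $x_n\notin L_n$ for all $n\ge1$. Finite thickness implies finite elasticity, because such $L_n$ would be pairwise distinct and would all contain $x_0$. Finite elasticity in turn implies the following property.

(∗) Each non-empty set $W$ has a non-empty finite subset $E$ such that every member of $\mathcal K$ that includes $E$ includes $W$.

Indeed, if (∗) fails for $W$, start with any $x_0\in W$. Then repeatedly choose an $L_n$ that includes $\{x_0,\dots,x_{n-1}\}$ but not $W$, and an $x_n\in W-L_n$.

Given the necessary condition of order independence, either effectivity assumption of Theorem 5 can be dropped.

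**Theorem 12.** Let $\mathcal L\subseteq\mathcal K$, where either

(a) $\mathcal K$ has finite elasticity and a uniformly decidable numbering; or

(b) $\mathcal K$ has a computably finitely thick effective numbering.

Then $\mathcal L\in\mathbf{FrIt}$ iff $\mathcal L\in\mathbf{OrdIndIt}$.

*Proof.* Let $(X_j)$ be the numbering. By Theorem 6, it suffices to find an avoidable ce family $\Phi\supseteq\mathcal K\cap\mathit{Fin}$.

(a) Let $\Phi=\{X_j\cap\{0,\dots,n\}\mid j,n\in\mathbb N\}$. Consider the pairs $(e,E)$, with $E$ finite, such that
$$E\subseteq W_e\ \wedge\ (\forall j)[E\subseteq X_j\Rightarrow W_e\subseteq X_j].$$
By uniform decidability, this condition is $\Sigma_2$. For each such pair, list $\mathrm{Ch}(\mathcal C,W_e)$ if it is defined, where $\mathcal C$ is the ce family of all $F\in[E,W_e]$ that omit an element of $W_e$ below $\max F$.

Any $X_j$ that includes such an $F$ includes $W_e$, and so contains the omitted element. Hence $\mathcal C\cap\Phi=\emptyset$. If $W_e$ is infinite, then a suitable $E$ exists by (∗), and $\mathcal C$ is cofinal in $W_e$. So $\Phi$ is avoidable.

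(b) With $f$ as in (1), let
$$\Phi=\{\emptyset\}\cup\{X_j^s\mid X_j^s\neq\emptyset\ \wedge\ j\in D_{f(\min X_j^s)}\}.$$
This is a ce family containing $\mathcal K\cap\mathit{Fin}$. Consider the pairs $(E,I)$ such that $E$ is finite and non-empty, $I\subseteq D_{f(\min E)}$, and $E\not\subseteq X_j$ for all $j\in D_{f(\min E)}-I$. This is a $\Pi_1$ condition.

Let $\mathcal C_{E,I}$ consist of the finite $F\supseteq E$ with $\min F=\min E$ such that, for each $j\in I$, there is a least $s$ with $F\subseteq X_j^s$, and $F\ne X_j^s$ for that $s$. This family is ce and disjoint from $\Phi$. List all defined sets $\mathrm{Ch}(\mathcal C_{E,I},W_e)$.

Let $W$ be infinite and ce. Take $I=\{j\in D_{f(\min W)}\mid W\subseteq X_j\}$. Let $E$ consist of $\min W$ and an element of $W-X_j$ for each $j\in D_{f(\min W)}-I$. For $E'\in[E,W]$, the infinitely many sets $E'\cup\{w\}$ with $w\in W-E'$ are pairwise incomparable. Each of the finitely many chains $(X_j^s)_s$, $j\in I$, contains at most one of them, and the rest belong to $\mathcal C_{E,I}$. So $\mathcal C_{E,I}$ is cofinal in $W$, and $W$ is listed. □ (**Theorem 12**)

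The next result does not assume that a learner is given. For finite $E$, let $\mathrm{cl}(E)$ be the intersection of all members of $\mathcal L$ that include $E$, or $\mathbb N$ if there are none. Conjecturing the closure of the data is a standard iterative strategy (see, e.g., [HKK12]). What is new is that a Friedberg numbering suffices.

**Theorem 13.** If $\mathcal L$ has finite elasticity, and the relation "$x\in\mathrm{cl}(E)$" is decidable for non-empty finite $E$, then $\mathcal L\in\mathbf{FrIt}$.

*Proof.* The class $\mathcal K=\{\emptyset\}\cup\{\mathrm{cl}(E)\mid\emptyset\ne E\in\mathit{Fin}\}$ has a uniformly decidable numbering. It includes $\mathcal L$, by (∗) applied to $\mathcal L$. It has finite elasticity, because a closure that omits $x_n$ is contained in a member of $\mathcal L$ that omits $x_n$.

For non-empty $E$ and $E'$, the equation $\mathrm{cl}(E)=\mathrm{cl}(E')$ is decidable, since it says that $E\subseteq\mathrm{cl}(E')$ and $E'\subseteq\mathrm{cl}(E)$. Use the finite sets as states. The initial state $\emptyset$ names $\emptyset$, and a non-empty $E$ names $\mathrm{cl}(E)$. The learner ignores $\#$. On a number $x$, it passes from $E$ to the non-empty set of least canonical index whose closure is $\mathrm{cl}(E\cup\{x\})$.

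By induction, after a sequence $\sigma$ with non-empty content, the state is the least non-empty set with closure $\mathrm{cl}(\mathrm{content}(\sigma))$. On a text for a non-empty $L\in\mathcal L$, this closure is eventually $L$, by (∗). Hence $\mathcal L\in\mathbf{OrdIndIt}$, and Theorem 12(a) applies. □

**Corollary 14.** The following classes are in **FrIt**, for all $k,n\ge1$.

(a) The class of unions of $k$ not necessarily distinct members of a class that satisfies the hypothesis of Theorem 5. In particular, this covers the unions of at most $k$ pattern languages over any finite alphabet.

(b) The class of ideals of $\mathbb Q[z_1,\dots,z_n]$.

*Proof.* (a) Wright's theorem [Wri89, MSW91] states that if $\mathcal K_0$ and $\mathcal K_1$ have finite elasticity, then so does $\{L_0\cup L_1\mid L_i\in\mathcal K_i\}$. So the class has finite elasticity. Deleting from a union the sets that miss $E$ preserves the inclusion of $E$. Hence $x\in\mathrm{cl}(E)$ iff $x$ lies in each union that includes $E$ and is formed from at most $k$ sets $X_j$ with $j\in\bigcup_{y\in E}D_{f(y)}$. This is a finite, decidable test. The pattern languages satisfy the hypothesis of Theorem 5 [JMZ13, Section 3].

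(b) A failure of finite elasticity would give a strictly ascending chain of ideals $(x_0)\subset(x_0,x_1)\subset\cdots$, contrary to Hilbert's basis theorem. The closure of $E$ is the ideal that it generates, and membership in this ideal is decidable using Gröbner bases. □

The case $k=1$ of (a) is Theorem 5. Neither the unions of $k\ge2$ pattern languages nor the ideals are finitely thick. Without the Friedberg requirement, the former were shown to be iteratively learnable in [CJLZ99], and the learning of ideals was studied in [SV01].

## 5. Limits of the Characterizations

This section shows that the effectivity assumptions of Section 3 are needed. First, "decidable" cannot be replaced by "ce" in Theorem 11(b).

**Proposition 15.** Some ce family $\Phi\subseteq\mathit{Fin}$ includes no cube and is not avoidable.

*Proof.* Let $(V_i)$ be the $c$th numbering in an effective list of all effective numberings. For each $c$, we choose numbers $w_0<w_1<\cdots$ in the column $\{\langle c,x\rangle\mid x\in\mathbb N\}$, starting with $w_0=\langle c,0\rangle$. Write $E_s=\{w_0,\dots,w_s\}$.

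At stage $s$, look for the least untreated $i\le s$ with $E_i\subseteq V_i^s$. If there is one, *treat* it: put all of $[E_i,E_s]$ into $\Phi$, and wait for some $y\in V_i-E_s$. Then choose $w_{s+1}$ larger than $w_s$ and every $y$ found so far.

If a wait never ends, then $V_i\in\Phi$. Otherwise, $W=\bigcup_sE_s$ is infinite and ce. If $W$ were some $V_i$, then $i$ would eventually be treated, giving $y\in V_i-W$. So no numbering witnesses avoidability.

Suppose that $\Phi$ includes a cube $[E,W']$. Then $W'$ consists of numbers $w_s$ from a single column. Choose $w_n\in W'-E$. Infinitely many members of the cube omit $w_n$. But a member of $\Phi$ from this column that omits $w_n$ arises from treating some $i<n$, and there are only finitely many such members. □

Second, "ce" cannot be replaced by "d.c.e." in Theorem 6. The proof hides a datum behind a locking sequence, as in [JMZ13, Theorem 16].

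**Theorem 16.** There is an avoidable d.c.e. family $\Phi\subseteq\mathit{Fin}$ such that $\Phi\cup\{2\mathbb N\}\in\mathbf{OrdIndIt}-\mathbf{FrIt}$.

*Proof.* Let $c$ range over codes of pairs consisting of a learner $(M,p,(Z_k))$ and a sequence $\sigma\in\mathrm{Seq}(2\mathbb N)$. Put $O_c=\{2\langle c,x\rangle+1\mid x\in\mathbb N\}$. Let $F_0,F_1,\dots$ list the non-empty finite subsets of $O_c$ effectively and without repetition. Let $\tau_i$ list $F_i$ in increasing order, and put $S_i=\mathrm{content}(\sigma)\cup F_i$.

Process $c$ runs in rounds $i=0,1,\dots$, each lasting at least one stage. During round $i$, its *candidate* is $S_i$. The round ends when the process finds a state $k_i=M^*(\sigma\tau_i\#^m)$, for some $m$, such that
$$M(k_i,\#)=k_i\quad\text{and}\quad S_i\subseteq Z_{k_i}.$$
In parallel, the process enumerates $Z_{k_h}$ for all completed rounds $h$. If at some stage $s$ it finds a $y\in Z_{k_h}-S_h$, then it chooses an even $x>\max(S_h\cup\{y,s\})$, replaces its candidate by $S_h\cup\{x\}$, and halts.

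Let $\Phi$ consist of the *final* candidates, that is, those never replaced. A replaced candidate never returns, and different processes have different candidates. So $\Phi$ is d.c.e.

*$\Phi$ is avoidable.* Let $\mathcal H_c$ consist of the finite sets $S$ that meet $O_c$ and have the following property: after some stage $s>\max S$, process $c$ is still running, in a round $i$ with $S\notin\{S_i,S_{i+1},\dots\}$. This family is ce uniformly in $c$. It is disjoint from $\Phi$, because such an $S$ is neither the current candidate nor a possible later one. List

- each $W_e\subseteq2\mathbb N$;
- each $W_e$ that meets some $O_c$ whose process has a final candidate different from $W_e$;
- each defined set $\mathrm{Ch}(\mathcal H_c,W_e)$.

This is a listable family disjoint from $\Phi$. If process $c$ has no final candidate, then $\mathcal H_c$ contains all finite sets that meet $O_c$. So every infinite ce set is listed.

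*The class is in* **OrdIndIt**. The learner stores the set of odd numbers seen. If this set is empty, it conjectures $2\mathbb N$. If this set is the $F_i$ of process $c$, it conjectures the ce set consisting of $S_i$, together with $x$ if the process ever halts with candidate $S_i\cup\{x\}$. Other states name $\emptyset$. On each language of the class, the final state is correct and independent of the text.

*The class is not in* **FrIt**. Suppose that $(M,p,(Z_k))$ witnesses otherwise. Choose $\sigma\in\mathrm{Seq}(2\mathbb N)$ that leads to the final state for $2\mathbb N$. By Lemma 4(a), $M^*(\sigma x)=M^*(\sigma)$ for all even $x$. Consider the corresponding process $c$.

CASE [the process stays in round $i$ forever]. Then $S_i\in\Phi$. The learner identifies $S_i$ from $\sigma\tau_i\#^\infty$, so the round ends, a contradiction.

CASE [the process halts with candidate $S_h\cup\{x\}$]. This set is in $\Phi$. On its text $\sigma x\tau_h\#^\infty$, the learner converges to $k_h$. But $Z_{k_h}$ contains $y\notin S_h\cup\{x\}$, a contradiction.

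CASE [every round ends]. Then $Z_{k_i}=S_i$ for all $i$. The family $\{Z_k\mid k\notin\{k_0,k_1,\dots\}\}$ is listable and contains all infinite ce sets. By injectivity, it contains no $S_i$. So the cube $[S_0,\mathrm{content}(\sigma)\cup O_c]$ is avoidable, contrary to Proposition 10(a). □ (**Theorem 16**)

By Theorem 11(c), this $\Phi$ is in **FrIt**. Thus $\Phi$ and $\Phi\cup\{2\mathbb N\}$ are **OrdIndIt** classes with the same finite members, and only one of them is in **FrIt**. Consequently, no property of $\mathcal L\cap\mathit{Fin}$ characterizes **FrIt** within all of **OrdIndIt**.

## 6. Class Injective Iterative Learning

Problem 13 of [JMZ13] asks whether every **InjIt** class, or at least every **FrIt** class, is contained in a **ClassInjIt** class. Both answers are negative.

The proof uses the fact that a class injective learner cannot change its state on a pause (compare [JMZ13, Theorem 12] and [JKMS16]). The use of two locking sequences is adapted from [JMZ13, Theorem 22].

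**Theorem 17.** Some class in **FrIt** has no superclass in **ClassInjIt**.

*Proof.* Put $A_0=4\mathbb N$, $A_1=4\mathbb N+1$, $b_c=4c+2$ and $d_c=4c+3$. Let $c$ range over codes of tuples $(M,p,\rho_0,\rho_1)$ with $\rho_h\in\mathrm{Seq}(A_h)$. Define
$$B_c=\mathrm{content}(\rho_0\rho_1)\cup\{b_c\},\qquad a_{c,h}=\min(A_h-B_c),$$
$$u_c=M^*(\rho_0\rho_1b_c),\qquad v_c=M^*(\rho_1\rho_0b_c).$$
The class $\mathcal L$ contains $A_0$, $A_1$ and, for each $c$,

- $B_c\cup\{d_c\}$;
- $B_c$, if $u_c$ and $v_c$ are defined and different;
- $B_c\cup\{a_{c,0}\}$ and $B_c\cup\{a_{c,1}\}$, if $u_c$ and $v_c$ are defined and equal.

**Claim 17.1.** $\mathcal L\in\mathbf{FrIt}$.

*Proof of Claim.* Let $\Phi$ contain the four finite sets just named, for every $c$. This family is decidable. It includes no cube, since each member has at most four supersets in $\Phi$. By Proposition 10 and Theorem 6, it suffices to give an order independent learner.

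The learner has an initial state, a state $q(S)$ naming $S$ for each $S\in\Phi\cup\{A_0,A_1\}$, and temporary states $(h,F,s)$. The initial and temporary states name $\emptyset$. The transitions are as follows.

1. The initial state ignores $\#$, passes to $q(A_h)$ on an element of $A_h$, and passes to $(0,\{x\},0)$ on any other $x$.
2. The state $q(A_h)$ ignores $A_h\cup\{\#\}$, and passes to $(h,\{x\},0)$ on any other $x$.
3. In state $(h,F,s)$, the learner first adds the datum to $F$, unless it is $\#$. It then uses the first applicable rule below, with the least applicable $c$.
   - If $d_c\in F$, pass to $q(B_c\cup\{d_c\})$.
   - Suppose that $b_c\in F$ and that $u_c,v_c$ converge within $s$ steps. If $u_c\ne v_c$, pass to $q(B_c)$. If $u_c=v_c$, pass to $q(B_c\cup\{a_{c,1-h}\})$ when $a_{c,1-h}\in F$, and to $q(B_c\cup\{a_{c,h}\})$ otherwise.
   - Pass to $(h,F,s+1)$.
4. The state $q(B_c\cup\{d_c\})$ is never left. The other three states belonging to $c$ pass to $q(B_c\cup\{z\})$ on $z\in\{a_{c,0},a_{c,1},d_c\}$, and ignore all other data.

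On every text for $S\in\mathcal L$, the learner converges to $q(S)$. This is immediate from the rules unless $S=B_c\cup\{a_{c,g}\}$ for some $g\in\{0,1\}$. In that case, the learner enters the temporary states with some first component $h$, and eventually leaves them. If $h=g$, it leaves to $q(S)$. If $h\neq g$, then it discarded no element of $A_g$ before entering the temporary states. So either $a_{c,g}\in F$ when it leaves, or $a_{c,g}$ arrives afterwards. In both cases, it reaches $q(S)$ and stays there. □

Now suppose that $(M,p,(X_j))$ **ClassInjIt**-identifies a superclass of $\mathcal L$. Every $j$ is the final state for $X_j$, so $M(j,\#)=j$ for all $j$, by Lemma 4(a). Choose $\rho_h\in\mathrm{Seq}(A_h)$ leading to the final state for $A_h$, and let $c$ code $(M,p,\rho_0,\rho_1)$. Both $u_c$ and $v_c$ are defined, because $B_c\cup\{d_c\}\in\mathcal L$.

If $u_c\ne v_c$, then $B_c\in\mathcal L$. The learner converges to different indices on the texts $\rho_0\rho_1b_c\#^\infty$ and $\rho_1\rho_0b_c\#^\infty$ for $B_c$. This contradicts injectivity.

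If $u_c=v_c$, then the learner converges to this common value on both
$$\rho_0\,a_{c,0}\,\rho_1\,b_c\,\#^\infty\quad\text{and}\quad\rho_1\,a_{c,1}\,\rho_0\,b_c\,\#^\infty.$$
These are texts for different members of $\mathcal L$, again a contradiction. □ (**Theorem 17**)

## 7. Conclusion

For classes of infinite languages, every order independent iterative learner can be replaced by one that uses a Friedberg numbering. For classes with a ce finite part, this is possible exactly when that part is avoidable, and for a decidable finite part, exactly when it includes no cube. Thickness plays no role in these criteria.

Two questions remain. First, we have not characterized **FrIt** for classes that contain infinite languages and whose finite part is not ce. By Theorem 16, such a characterization must involve the interaction between the finite and the infinite members. Second, Theorem 17 depends on how a learner treats pauses in texts for finite languages. We do not know whether some class consisting only of infinite languages has the same property.
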